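# Characterizing efficiency without linear structure: a short proof from the axiom of choice

Claude

*Autonomous unpublished manuscript*

**Abstract** Flores-Bazán, Hernández and Novo gave three conditions, each necessary and sufficient for a nonempty subset of a preordered set to have an efficient point. We prove their theorem by one cycle of implications that uses a single maximal chain. No maximality principle is quoted. The chain is obtained from the axiom of choice by a two-step argument without ordinals, well-orderings or comparison of initial segments. Their characterization of the domination property follows.

**Keywords** Efficiency · Preordered sets · Existence results · Domination property · Zorn's lemma

**Mathematics Subject Classification** 90C29 · 06A06 · 03E25

## 1 Introduction

The classical existence theorems for efficient points concern vector spaces ordered by a convex cone. Hartley [4] worked with cone-compact sets, Corley [2] with cone-semicompact sets, and Luc [9] with cone-complete sections. Sonntag and Zălinescu [12] and Ng and Zheng [10] treated orderings that need not come from a cone. Flores-Bazán, Hernández and Novo [3, Theorem 3.4] then combined the criteria of Luc and of Ng and Zheng into one characterization, valid for every reflexive and transitive relation.

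The proof in [3] applies Zorn's lemma to two different families of chains, quotes [10, Theorem 2.1], and passes through four auxiliary results. The purpose of this note is to give a simpler proof. We arrange the conditions in a cycle in which only one implication needs a maximal chain, and we prove everything from the definitions and the axiom of choice.

Since the theorem contains Zorn's lemma, quoting that lemma would leave the main difficulty untouched. What is needed is a chain with no strict upper bound, the Unbounded Chain Lemma of Incatasciato and Sánchez Terraf [6, Lemma 6]. Such a chain can be built by transfinite recursion, once that theory is available. The short elementary proofs follow a scheme of Zermelo [13] and Kneser [7]: take the union of all "good" sets, and show that any strict upper bound would yield a larger good set. They differ in how they control the union.

- Lewin [8] uses well-ordered chains and shows that, of any two good ones, one is an initial segment of the other.
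- Incatasciato and Sánchez Terraf [6] remove the well-orderings. They keep the comparison of initial segments, and then show that each good chain is a segment of the union and that the union is good.
- Nuida [11] avoids this comparison by using two nested families of chains. He verifies three conditions for the union, and again for its extension.

We keep the Zermelo–Kneser scheme. From Nuida we take the idea of choosing from the set of strict upper bounds of an *arbitrary* subset, and the last case of our extension step is also his. Our change is to require the chosen bound to be the *least* element of the good set above that subset. This single condition suffices, and good sets need not even be assumed to be chains. One comparison of two points then replaces both the comparison of initial segments and Nuida's second family. We have not found this argument in the literature. The other steps use standard reasoning on chains and finite intersections, and the characterizations themselves are those of [3].

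Section 2 contains the definitions and the construction of the chain. Section 3 proves the characterization of efficiency, and Sect. 4 derives that of the domination property.

## 2 Preliminaries and a chain lemma

Throughout, $\preccurlyeq$ is a reflexive and transitive relation on a set $E$, not necessarily antisymmetric, and $A\subseteq E$ is nonempty. A point $a\in A$ is *efficient*, written $a\in\operatorname{Min}A$, if $a'\in A$ and $a'\preccurlyeq a$ imply $a\preccurlyeq a'$. For $x\in E$ and $B\subseteq E$, put
$$L_x=\{y\in E: y\preccurlyeq x\},\qquad A_x=A\cap L_x,\qquad S_B=\{y\in E: b\preccurlyeq y\text{ for some }b\in B\}.$$
The sets $A_x$ are the *sections* of $A$. A set $D$ is *minorized* by $H$ if $D\subseteq S_H$. A *chain* is a set in which any two points are comparable. A net $(x_\alpha)$ is *decreasing* if $x_\beta\preccurlyeq x_\alpha$ whenever $\beta$ follows $\alpha$.

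The notions below are defined in [3] through covers by the complements $L_d^c$. The family $\{L_d^c:d\in D\}$ fails to cover a set $B$ exactly when $B$ contains a lower bound of $D$, so they read as follows.

**Definition 2.1** A nonempty set $B\subseteq E$ is

(a) *order-totally-complete* if every nonempty chain in $B$ has a lower bound in $B$;

(b) *order-complete* if every decreasing net in $B$ has a lower bound in $B$;

(c) *order-s-semicompact* if a set $D\subseteq E$ has a lower bound in $B$ whenever each finite subset of $D$ has one.

Every singleton is order-s-semicompact.

In the next lemma $\le$ is reflexive, transitive and antisymmetric, and $x<y$ means $x\le y$ and $x\ne y$.

**Lemma 2.2** *Every partially ordered set $(P,\le)$ contains a chain with no strict upper bound.*

*Proof* For $T\subseteq P$, let $T^+=\{x\in P: t<x\text{ for all }t\in T\}$. By the axiom of choice, fix $c(X)\in X$ for each nonempty $X\subseteq P$. Call $C\subseteq P$ *good* if
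$$T\subseteq C,\quad C\cap T^+\neq\emptyset\quad\Longrightarrow\quad c(T^+)\text{ is the least element of }C\cap T^+. \tag{1}$$
Let $W$ be the union of all good sets.

*Step 1: $W$ is a chain.* Let $x\in C$ and $y\in C'$, with $C$ and $C'$ good, and put
$$T=\{z\in C\cap C': z<x\text{ and }z<y\}.$$
Both $x$ and $y$ lie in $T^+$. By (1) for $C$ and for $C'$, the point $m=c(T^+)$ lies in $C\cap C'$ and satisfies $m\le x$ and $m\le y$. But $m\notin T$, since $m\in T^+$. Hence $m=x$ or $m=y$, so $x$ and $y$ are comparable. Moreover, if $y<x$ then $y=m\in C$. Thus
$$y\in W,\quad y<x\in C,\quad C\text{ good}\quad\Longrightarrow\quad y\in C. \tag{2}$$

*Step 2: $W^+=\emptyset$.* Otherwise, put $w=c(W^+)$ and $V=W\cup\{w\}$. We show that $V$ is good, which contradicts $w\notin W$. Let $T\subseteq V$ with $V\cap T^+\ne\emptyset$. As $w$ is the greatest element of $V$, we have $T\subseteq W$.

If $T^+$ meets $W$, take any $x\in W\cap T^+$ and a good set $C\ni x$. Then $T\subseteq C$ by (2), so (1) gives $c(T^+)\in C\subseteq W$ and $c(T^+)\le x<w$. Since $x$ was arbitrary, $c(T^+)$ is the least element of $V\cap T^+$.

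If $T^+$ misses $W$, then each $z\in W$ satisfies $z\le t$ for some $t\in T$, because $W$ is a chain. Together with $T\subseteq W$, this gives $T^+=W^+$. So $c(T^+)=w$, the only element of $V\cap T^+$. □

Hausdorff's maximal principle follows in the usual way.

**Corollary 2.3** *Every $b\in A$ belongs to a maximal chain of $A$.*

*Proof* Let $P$ be the set of chains of $A$ containing $b$, ordered by inclusion, and take $W\subseteq P$ as in Lemma 2.2. Since $P\neq\emptyset$, also $W\ne\emptyset$. The members of $W$ are nested, so their union is a chain containing $b$. It is maximal, because a larger chain of $A$ would be a strict upper bound of $W$. □

## 3 Characterizing efficiency

**Theorem 3.1** ([3, Theorem 3.4]) *For a nonempty subset $A$ of a preordered set $E$, the following are equivalent:*

(a) $\operatorname{Min}A\ne\emptyset$;

(b) *some maximal chain of $A$ is minorized by an order-s-semicompact set $H\subseteq S_A$;*

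(c) *some nonempty section of $A$ is order-complete;*

(d) *some nonempty section of $A$ is order-totally-complete.*

*Proof* (a) ⇒ (c): If $a\in\operatorname{Min}A$, then $a$ belongs to $A_a$ and is a lower bound of all of $A_a$. So $A_a$ is order-complete.

(c) ⇒ (d): A nonempty chain, indexed by itself with the reversed order, is a decreasing net.

(d) ⇒ (b): Let $A_x$ be such a section. Take $b\in A_x$ and, by Corollary 2.3, a maximal chain $D$ of $A$ containing $b$. The chain $D\cap A_x$ has a lower bound $h\in A_x$. Any $d\in D\setminus A_x$ fails $d\preccurlyeq b$, so $h\preccurlyeq b\preccurlyeq d$. Hence $D$ is minorized by $H=\{h\}\subseteq S_A$.

(b) ⇒ (a): Let $D$ be the maximal chain. It is nonempty, and hence so is $H$. Each nonempty finite subset of $D$ has a least point, and therefore a lower bound in $H$. By order-s-semicompactness, $D$ has a lower bound $h\in H$. Take $a\in A$ with $a\preccurlyeq h$. If $a'\in A$ and $a'\preccurlyeq a$, then $D\cup\{a'\}$ is a chain. By maximality $a'\in D$, whence $a\preccurlyeq a'$. Thus $a\in\operatorname{Min}A$. □

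The basic existence theorem of [3] is a special case.

**Corollary 3.2** ([3, Theorem 3.1]) *If $A$ is order-totally-complete, then $\operatorname{Min}A\neq\emptyset$.*

*Proof* Fix $a\in A$. A nonempty chain in $A_a$ has a lower bound in $A$, and this bound lies in $A_a$ by transitivity. So (d) holds. □

**Remark 3.3** Choice enters only through Lemma 2.2, and it cannot be avoided. The implication (d) ⇒ (a) yields Corollary 3.2, which is Zorn's lemma with the order reversed. The implication (a) ⇒ (b), applied to a partially ordered set with a least element adjoined, shows that every partially ordered set has a maximal chain. Over Zermelo–Fraenkel set theory, both statements are equivalent to the axiom of choice [5]. Borwein [1] discussed the relation between choice and efficiency in ordered linear spaces.

## 4 Characterizing the domination property

The set $A$ has the *domination property* if $A_a\cap\operatorname{Min}A\ne\emptyset$ for every $a\in A$.

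**Theorem 4.1** ([3, Theorem 4.2]) *For a nonempty subset $A$ of a preordered set $E$, the following are equivalent:*

(a) *$A$ has the domination property;*

(b) *for every $a\in A$ there is $p\in A_a$ such that some maximal chain of $A_p$ is minorized by an order-s-semicompact subset of $S_{A_p}$;*

(c) *for every $a\in A$ there is $p\in A_a$ such that $A_p$ is order-complete;*

(d) *for every $a\in A$ there is $p\in A_a$ such that $A_p$ is order-totally-complete.*

*Proof* For (a) ⇒ (c) ⇒ (d), take $p\in A_a\cap\operatorname{Min}A$ and use the first two steps in the proof of Theorem 3.1. For (d) ⇒ (b), apply Theorem 3.1 to $A_p$, which is a nonempty section of itself. If (b) holds, the same theorem gives a point $q\in\operatorname{Min}A_p$. Then $q\preccurlyeq p\preccurlyeq a$. Every point of $A$ below $q$ lies in $A_p$, so $q\in\operatorname{Min}A$, and (a) follows. □
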